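# A short proof that error-corrected mutual information is asymptotically unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Kingsford estimate the mutual information between two categorized, noisy signals by multiplying the observed frequencies by the inverse of a transition matrix. Their main theorem says that the estimator is asymptotically unbiased for independent, identically distributed samples, finitely many categories and a known invertible matrix, provided that the corrected frequencies are nonnegative. Its proof uses a fourth-order Taylor expansion and mixed multinomial moments. We prove the theorem from one scalar inequality and the variance of a sample mean, with no expansion, limit theorem or case distinction. The proof allows categories of probability zero and gives an explicit error bound that is uniform over all true distributions. If $-t\log t$ is extended by zero outside $(0,1)$, the nonnegativity hypothesis can be dropped. We also show that the conclusion survives conditioning on nonnegativity when every category is observed with positive probability, and that it can fail otherwise.

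**Keywords:** mutual information, misclassification, plug-in estimator, asymptotic unbiasedness, Hölder continuity.

## 1 Introduction

Measurement error moves observations from one category to another. The mutual information of the observed categories can therefore differ from that of the true ones, however many samples are collected. Ma and Kingsford [1], motivated by gene expression data, undo this distortion with the inverse of the transition matrix before computing mutual information. Their Theorem 1 states that the bias of the resulting estimator vanishes as the number of samples grows.

Matrix corrections have a long history in epidemiology. Barron [2] gave one for two-by-two tables, and Greenland and Kleinbaum [3] extended it to general two-way tables. The corrected frequencies are unbiased but may be negative. Issartel [4] meets the same difficulty when estimating entropy from privatized data, and projects each estimated probability onto $[0,1]$. Our convention for negative values has the same effect.

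Plug-in estimation of entropy is well understood for error-free data. Basharin [5] computed the bias by Taylor expansion. Antos and Kontoyiannis [6] proved consistency for entropy and mutual information on countable alphabets. Paninski [7] bounded the bias through the Kullback–Leibler and $\chi^2$ divergences and related it to Bernstein polynomials. Jiao et al. [8] developed that relation into sharp risk bounds. The proof in [1], which is the only proof of their theorem that we know in the literature, follows Basharin.

In this work, we replace the expansion by the inequality
$$|a\log a-b\log b|^2\le |a-b|\qquad (0\le a,b\le 1).$$
It bounds the fourth moment of the error in each entropy term by the variance of a sample mean, and the theorem follows at once. The ingredients are classical. The inequality is an instance of the standard fact that a square-integrable derivative gives Hölder continuity of order $1/2$. Combining a Hölder condition with a variance is Kac's argument for Bernstein polynomials [9]. Our contribution is to observe that these two ideas give the whole theorem, including zero probabilities and negative corrected frequencies.

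The complete proof is in Section 2.2 and uses only the definitions in Section 2.1. The remaining sections are complements.

## 2 Methods

### 2.1 Problem setup and corrected estimator

Two signals are divided into $r_x$ and $r_y$ categories. A known map $g$ sends a pair of signal values to one of the $n=r_xr_y$ cells $C_1,\dots,C_n$ of an $r_x\times r_y$ table. There are $S$ independent, identically distributed samples. Sample $s$ has true values $(\mu_{xs},\mu_{ys})$ and measurements $(X_{sb},Y_{sb})$ for $1\le b\le B$. Let $K_s$ be the index of its observed cell $g(X_{s1},Y_{s1})$.

Let $P=(p_i)$ and $Q=(q_i)$ be the probability mass functions (PMFs) of the true cell and the observed cell. Let $F_{ji}$ be the probability that a sample in cell $C_j$ is observed in cell $C_i$. Then $Q^T=P^TF$. As in [1], the transition matrix $F$ is known and invertible. With $\hat Q$ the empirical PMF of $K_1,\dots,K_S$, the corrected frequencies are
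$$\hat P^T=\hat Q^TF^{-1}. \tag{1}$$
The rows of $F$ sum to one, so the rows of $F^{-1}$ and the entries of $\hat P$ do too.

Logarithms are natural. Put $\eta(t)=-t\log t$ for $0<t<1$, and $\eta(t)=0$ for all other real $t$. For $v\in\mathbb R^n$ and a set $T$ of cells, write $v(T)=\sum_{i\in T}v_i$. Define
$$I(v)=\sum_{\text{rows }T}\eta(v(T))+\sum_{\text{columns }T}\eta(v(T))-\sum_{\text{single cells }T}\eta(v(T)). \tag{2}$$
For a PMF $v$, this is the sum of the marginal entropies minus the joint entropy, which is the mutual information. The target is $I(P)$. Whenever $\hat P\ge0$, the value $I(\hat P)$ is exactly the estimate of [1].

### 2.2 Semi-discrete case: bounding the error by a variance

**Theorem 1.** *In the setting of Section 2.1, let $\kappa=\max_k\sum_i|(F^{-1})_{ki}|$. For every PMF $P$ and every $S\ge1$,*
$$\bigl|\mathbb E\,I(\hat P)-I(P)\bigr|\le\mathbb E\bigl|I(\hat P)-I(P)\bigr|\le (r_x+r_y+n)\left(\frac{\kappa^2}{S}\right)^{1/4}. \tag{3}$$
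*In particular, $I(\hat P)$ is asymptotically unbiased for $I(P)$ as $S\to\infty$.*

*Proof.* For real $a\le b$, the difference $\eta(a)-\eta(b)$ is the integral of $1+\log t$ over $[a,b]\cap(0,1)$. By the Cauchy–Schwarz inequality,
$$|\eta(a)-\eta(b)|^2\le|a-b|\int_0^1(1+\log t)^2\,\mathrm dt=|a-b|\,\Bigl[t+t\log^2t\Bigr]_0^1=|a-b|. \tag{4}$$

Fix a set $T$ of cells. By (1), $\hat P(T)$ is the average of the $S$ independent variables $\sum_{i\in T}(F^{-1})_{K_s i}$. Each has absolute value at most $\kappa$, and each has mean $P(T)$ because $Q^TF^{-1}=P^T$. Jensen's inequality and (4) give
$$\Bigl(\mathbb E\bigl|\eta(\hat P(T))-\eta(P(T))\bigr|\Bigr)^4\le\mathbb E\bigl|\eta(\hat P(T))-\eta(P(T))\bigr|^4\le\operatorname{Var}\hat P(T)\le\frac{\kappa^2}{S}. \tag{5}$$
Take fourth roots and add over the $r_x+r_y+n$ terms of (2). □

Theorem 1 of [1] is the last assertion of this theorem under the additional hypothesis $\hat P\ge0$. The proof uses only cell labels, so it covers both the discrete and the semi-discrete model. It also gives Corollary 1.1 of [1].

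**Corollary 1.1.** *Fix $B$, and assign each sample to the cell containing the average of its $B$ measurements. If the transition matrix of this assignment is known and invertible, then (3) holds for the corresponding estimator.*

*Proof.* Apply Theorem 1 with the average in the role of the first measurement. □

### 2.3 Continuous case: recognizing the corrected kernel as a Gaussian density

For continuous signals, Theorem 2 of [1] corrects each term of a kernel density estimate. It is proved there with the moment generating function of a Gaussian quadratic form. A shorter route is to recognize the correction as a Gaussian instance of the deconvoluting kernel of Stefanski and Carroll [10].

Fix two samples and their true values. Let $d\in\mathbb R^2$ be the difference of the true values and $D$ the difference of the averaged measurements. Let $V=\frac2B\Sigma_\epsilon$, where the error covariance $\Sigma_\epsilon$ is known and positive definite. For bandwidths $h_x,h_y>0$, let $W=\operatorname{diag}(h_x^{-2},h_y^{-2})$.

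**Theorem 2** (Ma and Kingsford). *Suppose that $D\sim N(d,V)$ and that $\frac12V^{1/2}WV^{1/2}=U^T\operatorname{diag}(\zeta_1,\zeta_2)U$, with $U$ orthogonal and both $\zeta_i<\frac12$. Put $\lambda_i=\zeta_i/(1-2\zeta_i)$ and $A=V^{-1/2}U^T\operatorname{diag}(\lambda_1,\lambda_2)UV^{-1/2}$. Then*
$$\mathbb E\Bigl[\sqrt{(1+2\lambda_1)(1+2\lambda_2)}\;e^{-D^TAD}\Bigr]=e^{-\frac12d^TWd}. \tag{6}$$

Up to a constant, the estimator is the Gaussian density with covariance $W^{-1}-V$, and taking the expectation adds $V$ back. Appendix Section S1.1 gives the full proof.

### 2.4 Conditioning on nonnegative corrected frequencies

The hypothesis $\hat P\ge0$ in [1] describes a random event, which we call $N_S$. One may therefore also ask for unbiasedness conditional on $N_S$. Theorem 1 applies through the inequality
$$\mathbb E\bigl[\,|I(\hat P)-I(P)|\bigm| N_S\bigr]\le\frac{\mathbb E|I(\hat P)-I(P)|}{\mathbb P(N_S)}. \tag{7}$$
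If $p_i>0$, Chebyshev's inequality and the variance bound in (5) give
$$\mathbb P(\hat p_i<0)\le\frac{\kappa^2}{Sp_i^2}. \tag{8}$$
Suppose that all $p_i$ are positive, as the proof in [1] requires when it divides by them. Then $\mathbb P(N_S)\to1$, and the conditional statement follows. For the same reason, asymptotic unbiasedness is then unaffected if the estimator is given any other uniformly bounded values outside $N_S$.

Zero entries of $P$ can also be allowed, but some assumption is needed.

**Proposition 1.** *In the setting of Section 2.1:*

*(a) If all $q_i$ are positive, then $\mathbb E[I(\hat P)\mid N_S]\to I(P)$.*

*(b) There are $P$ and an invertible $F$ on a $2\times2$ table such that $I(P)=\log2$, while $\mathbb P(N_S)>0$ and $\mathbb E[I(\hat P)\mid N_S]=0$ for every $S$.*

Appendix Section S1.2 contains the proof. Part (a) applies to every $P$ when all entries of $F$ are positive.

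## 3 Results

### 3.1 The proof needs fewer tools than earlier arguments

The proof in [1] expands entropy to fourth order. It imports Basharin's estimates for mixed moments of orders two to four, carries each through $F^{-1}$, and treats a remainder with a random denominator. Inequalities (4) and (5) replace all of these steps, and they divide by no probability.

Two shorter arguments are familiar from the error-free case. Paninski's divergence bound [7] needs the estimate to be a PMF supported within the support of $P$. The corrected vector $\hat P$ can fail both requirements, so that route needs a separate treatment of these outcomes.

The other argument combines the law of large numbers, continuity of $I$ and bounded convergence. It does adapt to this setting, and it is brief when those results are quoted. Written out, its usual elementary form uses the variance computation in (5), then Chebyshev's inequality, and then an $\varepsilon$–$\delta$ split into small and large deviations. Inequality (4) removes the last two steps and turns the limit into an explicit bound.

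### 3.2 The bias is $O(1/S)$ when all cells have positive probability

Theorem 1 of [1] states no rate. The exponent in (3) was chosen for simplicity, and the same variance bound gives more for a fixed positive $P$.

**Proposition 2.** *In the setting of Section 2.1, fix $F$ and $P$ with $n\ge2$ and all $p_i>0$. Each of the three sums in (2), evaluated at $\hat P$, has bias $O(1/S)$, and hence so does $I(\hat P)$. When $F$ is the identity, the bias of the joint entropy has order exactly $1/S$.*

Appendix Section S1.3 contains the proof. The last assertion is classical [5]. It shows that the $O(S^{-2})$ remainder displayed at the end of Appendix S1.1 of [1] should read $O(S^{-1})$. This does not affect the statement of their theorem.

## 4 Discussion

With finitely many categories and a known invertible transition matrix, asymptotic unbiasedness rests on two facts. Each corrected probability is a sample mean with the right expectation, and $\eta$ is Hölder continuous. Independence enters Theorem 1 only through the variance of that mean, so pairwise independence is enough there.

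We have not treated estimated error distributions, such as an estimated $F$ or the estimated covariance in Theorem 3 of [1]. Theorem 2 concerns individual kernel terms and does not assert that the continuous mutual information estimator is unbiased. We also make no claim that (3) is sharp in $n$, $\kappa$ or $S$.

## S1 Proofs

### S1.1 The corrected kernel term is unbiased under known Gaussian error

*Proof of Theorem 2.* Write $\varphi_M$ for the density of $N(0,M)$ on $\mathbb R^2$. Since $0<\zeta_i<\frac12$, the matrix $A$ is positive definite. The identities $\frac1{2\lambda_i}=\frac1{2\zeta_i}-1$ and $1+2\lambda_i=\frac1{1-2\zeta_i}$ give
$$M:=(2A)^{-1}=W^{-1}-V,\qquad (1+2\lambda_1)(1+2\lambda_2)=\frac1{\det(\mathrm{Id}-WV)}=\frac{h_x^2h_y^2}{\det M}.$$
The estimator in (6) is therefore $2\pi h_xh_y\,\varphi_M(D)$. Covariances add when Gaussian densities are convolved, so its expectation is
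$$2\pi h_xh_y\,(\varphi_M*\varphi_V)(d)=2\pi h_xh_y\,\varphi_{W^{-1}}(d)=e^{-\frac12d^TWd}.\qquad\square$$

### S1.2 Conditional unbiasedness holds for positive $Q$ and can fail otherwise

*Proof of Proposition 1.* (a) By (3) and (7), it suffices to show that $\liminf_S\mathbb P(N_S)>0$. Let $J=\{i:p_i=0\}$. By (8), the entries of $\hat P$ outside $J$ are all nonnegative with probability tending to one. If $J$ is empty, we are done.

Otherwise, $(\hat p_i)_{i\in J}$ is the average of the bounded, independent, identically distributed vectors $((F^{-1})_{K_si})_{i\in J}$, which have mean zero. Their covariance matrix $\Gamma$ is positive definite. Indeed, for a nonzero $v\in\mathbb R^n$ supported on $J$, the variance in direction $v$ is
$$\sum_kq_k\,(F^{-1}v)_k^2>0.$$
By the multivariate central limit theorem, $\sqrt S\,(\hat p_i)_{i\in J}$ converges in distribution to $N(0,\Gamma)$. This law gives positive mass to the open positive orthant, and $\liminf_S\mathbb P(N_S)$ is at least that mass.

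(b) Let $C_1$ and $C_2$ be the diagonal cells. Fix an irrational $\alpha\in(0,1)$ and take
$$P=\bigl(\tfrac12,\tfrac12,0,0\bigr)^T,\qquad F=\begin{pmatrix}1&0&0&0\\0&\alpha&1-\alpha&0\\0&0&\frac12&\frac12\\0&0&0&1\end{pmatrix}.$$
Then $F$ is invertible, $I(P)=\log2$ and $q_4=0$. From $\hat Q^T=\hat P^TF$ we have, almost surely,
$$\hat q_1=\hat p_1,\qquad\hat q_2=\alpha\hat p_2,\qquad0=\hat q_4=\tfrac12\hat p_3+\hat p_4.$$
On $N_S$ this forces $\hat p_3=\hat p_4=0$, and so $\hat q_2=\alpha(1-\hat q_1)$. Empirical frequencies are rational, hence $\hat q_1=1$. Conversely, $\hat q_1=1$ gives $\hat P=(1,0,0,0)^T\ge0$. Thus $N_S$ has probability $2^{-S}$, and $I(\hat P)=0$ on it. □

### S1.3 The order of the bias for positive $P$

*Proof of Proposition 2.* Let $T$ be a row, a column or a single cell. If $T$ is the whole table, then $\hat P(T)=P(T)=1$ and its term has no bias. Otherwise $p=P(T)$ lies in $(0,1)$. Put
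$$R(z)=\eta(z)-\eta(p)-\eta'(p)(z-p).$$
The ratio $R(z)/(z-p)^2$ is continuous for $z\ne p$, has a finite limit at $p$, and tends to zero at $\pm\infty$. Its absolute value is therefore bounded by a constant $c_p$. Since $\hat P(T)$ has mean $p$,
$$\bigl|\mathbb E\,\eta(\hat P(T))-\eta(p)\bigr|=\bigl|\mathbb E\,R(\hat P(T))\bigr|\le c_p\operatorname{Var}\hat P(T)\le\frac{c_p\kappa^2}{S}.$$
Summing over $T$ gives the upper bounds.

If $F$ is the identity, then $\hat p_i$ lies in $[0,1]$ and has variance $p_i(1-p_i)/S$. Since $\eta''\le-1$ on $(0,1)$, we have $R(z)\le-\frac12(z-p)^2$ on $[0,1]$. The bias of the joint entropy is therefore at most $-\sum_ip_i(1-p_i)/(2S)$, which proves the last assertion. □
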